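\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Thm}[1]{\par\smallskip\textbf{Theorem #1.}\ }
\newcommand{\Prf}{\par\smallskip\textbf{Proof.}\ }
\newcommand{\Done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{A Short Proof of a Corrected Stability Theorem for Strain Gradient Timoshenko Micro-cantilevers with a Piezoelectric Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the stability of a strain gradient Timoshenko micro-cantilever under dissipative feedback of its tip angular velocity is reconsidered. Mehrvarz, Salarieh, Alasty and Vatankhah stated that every closed-loop motion tends to zero, with no restriction on the beam parameters. That statement is false, and an exact replacement is proved. For all positive parameters, a motion tends to zero if and only if its initial state is orthogonal to the free modes with zero tip rotation. The proof is a short argument on the largest eigenvalue of one compact operator, and it uses no invariance principle or general stability theorem. It is then shown that for almost every choice of the parameters no such mode exists, so that the original conclusion holds for all initial states of finite energy. Such modes do exist for a dense set of parameters in an explicit open region.
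\end{abstract}

\begin{IEEEkeywords}
Strain gradient micro-beam, boundary feedback, asymptotic stability, undamped mode
\end{IEEEkeywords}

\section{Introduction}
A flexible structure has infinitely many modes of vibration, while its controller has only a few actuators. A feedback that never adds energy may still leave one of these modes untouched. A stability proof must therefore show both that energy is dissipated and that no motion escapes the dissipation.

Micro-cantilevers, which are used in atomic force microscopes, switches and sensors, are structures of this kind. Their stiffness depends on their size, and the strain gradient Timoshenko model \cite{wang} describes this effect by two coupled fourth-order equations.

Boundary controllers have been designed for strain gradient Euler--Bernoulli beams \cite{vatankhah} and for Timoshenko micro-beams with a piezoelectric layer \cite{scientia}. For the strain gradient Timoshenko beam with such a layer, Theorem~5 of Mehrvarz et al.\ \cite{source} asserts that feedback of the tip angular velocity drives every motion to zero. Their proof invokes LaSalle's theorem, but it does not determine the motions along which the dissipation vanishes. Conditions on the coefficients already appear at this step for the classical Timoshenko beam with one boundary damper \cite[Theorem~2.7]{akil}.

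There are two usual ways to reduce stability to a question about modes. One combines precompactness of trajectories with the invariance principle and a spectral analysis of the limit set. The other quotes a general theorem, such as that of Benchimol \cite{benchimol} or of Arendt--Batty and Lyubich--V\~u \cite{ab,lv}; see the survey \cite{cst}. The resulting criterion is classical. Here it is proved directly, by maximizing the energy that remains at infinite time. The limiting quadratic form used for this purpose is a standard tool for contractions \cite{nagy}, and the use of a compact operator commuting with the semigroup appears in \cite{vu}. Analytic continuation of eigenfunctions, used later, is also a known method for proving generic properties \cite{kato,ps}.

In this paper it is shown that Theorem~5 of \cite{source} is false as stated, and a corrected form is proved. The second section recalls the model. The third section contains the whole proof of well-posedness and of the exact stability criterion. The fourth section treats the question that \cite{source} omits: the criterion fails for some positive parameters, but it holds for almost all of them. The fifth section gives an example in terms of material constants, and the last section concludes.

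\section{Dynamics Model}
Let $v(x,t)$ be the deflection and $\alpha(x,t)$ the rotation, for $0<x<L$. As in \cite{source}, $A,B>0$ are inertia coefficients and $C,D,E,F,G>0$ are stiffness coefficients. With
\[
a=E+F,\quad b=E-2F,\quad d=D+E+4F,
\]
the equations of motion are
\begin{equation}
\begin{aligned}
&Av_{tt}+av_{xxxx}+b\alpha_{xxx}-G(v_{xx}-\alpha_x)=0,\\
&B\alpha_{tt}+C\alpha_{xxxx}-bv_{xxx}-d\alpha_{xx}\\
&\hspace{38mm}-G(v_x-\alpha)=0.
\end{aligned}
\label{pde}
\end{equation}
At $x=0$ we have $v=v_x=\alpha=\alpha_x=0$, and at $x=L$,
\begin{equation}
\begin{aligned}
&av_{xx}+b\alpha_x=0,\qquad \alpha_{xx}=0,\\
&av_{xxx}+b\alpha_{xx}-G(v_x-\alpha)=0,\\
&C\alpha_{xxx}-bv_{xx}-d\alpha_x=Hu(t),
\end{aligned}
\label{bc}
\end{equation}
where $u$ is the voltage and $H$ is the piezoelectric coupling constant.

Write $w=(v,\alpha)$, and consider the complex spaces
\begin{align*}
\cL&=L^2(0,L)^2,\\
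W&=\{w\in H^2(0,L)^2: w(0)=w_x(0)=0\}.
\end{align*}
Their inner products $M$ and $K$ are defined by
\begin{align*}
M(w,w)&=\int_0^L\big[A|v|^2+B|\alpha|^2\big]dx,\\
K(w,w)&=\int_0^L\big[C|\alpha_{xx}|^2+D|\alpha_x|^2+E|v_{xx}+\alpha_x|^2\\
&\qquad+F|2\alpha_x-v_{xx}|^2+G|v_x-\alpha|^2\big]dx.
\end{align*}
Because of the clamping, the $C$ term controls $\alpha$ in $H^2$, and the $E$ term then controls $v$. Hence $K$ defines a norm equivalent to the $H^2$ norm. The inclusion $J:W\to\cL$ is therefore compact, and the tip rotation $\tau w=\alpha(L)$ is a bounded functional on $W$.

Integration by parts turns \eqref{pde} and \eqref{bc} into
\begin{equation}
M(w_{tt},z)+K(w,z)+Hu\,\overline{\tau z}=0,\qquad z\in W.
\label{weak}
\end{equation}
Only this form of the model is needed in the next section.

\section{Controller Design}
The control law of \cite{source} is kept unchanged:
\begin{equation}
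u(t)=k_u\alpha_t(L,t),\qquad \kappa:=Hk_u>0.
\label{law}
\end{equation}
This sign of $\kappa$ is the one used in the dissipation inequality of \cite{source}, and it is assumed throughout.

\subsection{Boundary control}
The state $X=(w,w_t)$ belongs to $V=W\times\cL$, and $\|X\|^2$ is twice the mechanical energy. By \eqref{weak}, the closed loop is $X_t=\cA X$, where $\cA(w,p)=(p,q)$ means that $w,p\in W$, $q\in\cL$ and
\begin{equation}
M(q,z)+K(w,z)+\kappa\,\tau p\,\overline{\tau z}=0,\qquad z\in W.
\label{gen}
\end{equation}
This gives the usual domain. Indeed, compactly supported test functions give $av_{xx}+b\alpha_x\in H^2$, so $v\in H^3$. The second equation then gives $\alpha\in H^4$, and the first gives $v\in H^4$. General test functions give \eqref{bc}.

\Thm{1} \emph{The operator $\cA$ is dissipative, has a compact inverse $R$, and generates a strongly continuous contraction semigroup $S(t)$ on $V$.}

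\Prf For $X=(w,p)\in D(\cA)$, the choice $z=p$ in \eqref{gen} gives
\begin{equation}
\operatorname{Re}\langle\cA X,X\rangle=-\kappa|\tau p|^2\le0.
\label{diss}
\end{equation}
Equation \eqref{gen} says exactly that $w=-J^*q-\kappa\tau^*\tau p$. Thus $\cA$ has the inverse
\[
R(p,q)=(-J^*q-\kappa\tau^*\tau p,\ Jp),
\]
which is compact because $J$ and $\tau$ are. Also, $\gamma I-\cA=(\gamma R-I)\cA$ is onto for small $\gamma>0$. By the Lumer--Phillips theorem \cite[Section~1.4]{pazy}, a dissipative operator on a Hilbert space with this property is densely defined and generates a contraction semigroup.\Done

So the closed loop is well-posed and Lyapunov stable. A nonzero $w\in W$ will be called a \emph{hidden mode} if, for some real $\omega\ne0$,
\begin{equation}
K(w,z)=\omega^2M(w,z)\ \ (z\in W),\qquad \tau w=0.
\label{hidden}
\end{equation}
It is a mode of the uncontrolled beam whose tip does not rotate, and it does not depend on the gain. The vectors $Z=(w,i\omega w)$, with either sign of $\omega$, are called \emph{hidden states}. By \eqref{gen}, they satisfy $\cA Z=i\omega Z$. Conversely, every eigenvector of $\cA$ with an imaginary eigenvalue $i\omega$ is a hidden state: $\omega\ne0$ because $\cA$ is invertible, \eqref{diss} gives $\tau w=0$, and \eqref{gen} becomes \eqref{hidden}.

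\Thm{2} \emph{For all positive $A,\dots,G,L,\kappa$ and every $X\in V$, one has $\|S(t)X\|\to0$ if and only if $X$ is orthogonal to all hidden states. In particular, the closed loop is asymptotically stable if and only if there is no hidden mode.}

\Prf Let $V_0$ be the orthogonal complement of the hidden states. A hidden state satisfies $S(t)Z=e^{i\omega t}Z$. The quadratic form of the nonnegative operator $I-S(t)^*S(t)$ thus vanishes at $Z$, so $S(t)^*S(t)Z=Z$ and
\[
|\langle S(t)X,Z\rangle|=|\langle S(t)X,S(t)Z\rangle|=|\langle X,Z\rangle|.
\]
Hence $V_0$ is invariant, and no state outside $V_0$ tends to zero.

The norm decreases along every trajectory. By polarization, the limit
\[
\langle TY,Y'\rangle=\lim_{s\to\infty}\langle S(s)RY,S(s)RY'\rangle
\]
therefore exists for $Y,Y'\in V_0$, and it defines a nonnegative operator $T$ on $V_0$. This operator is compact, since $\|TY\|\le\|R\|\,\|RY\|$.

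Suppose that $\mu=\|T\|>0$. The eigenspace $N=\ker(T-\mu I)$ is nonzero and finite-dimensional, and it consists of those $Y\in V_0$ for which $\langle TY,Y\rangle=\mu\|Y\|^2$. As $R$ commutes with $S(t)$, every $Y\in N$ satisfies
\begin{align*}
\mu\|Y\|^2&=\langle TY,Y\rangle=\langle TS(t)Y,S(t)Y\rangle\\
&\le\mu\|S(t)Y\|^2\le\mu\|Y\|^2.
\end{align*}
Both inequalities are equalities, so $S(t)$ maps $N$ isometrically into itself. Its generator on $N$ is a skew-Hermitian matrix. An eigenvector of this matrix is a hidden state lying in $V_0$, which is impossible.

Hence $T=0$, that is, $S(t)X\to0$ for all $X\in RV_0$. This set contains the domain of the generator of $S(t)|_{V_0}$, which is dense in $V_0$. Since $\|S(t)\|\le1$, the convergence holds on all of $V_0$.\Done

\section{Modal Analysis}
It remains to decide whether hidden modes exist. Assume $b\ne0$, and define the positive numbers $r,\varepsilon,\ell$ by
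\begin{equation}
r^4=\frac{aB}{AC},\qquad \varepsilon^4=\frac{a}{A\omega^2},\qquad \ell=\frac L\varepsilon.
\label{scale}
\end{equation}
Put $y=x/\varepsilon$, $v=f(y)$ and $\alpha=\varepsilon b\,g(y)/C$, and abbreviate $\beta=f'-\varepsilon^2bg/C$. By \eqref{pde} and \eqref{bc} with $u=0$, problem \eqref{hidden} is equivalent to the system
\begin{equation}
\begin{aligned}
f''''-f&=\varepsilon^2\Big(\frac Ga\beta'-\frac{b^2}{aC}g'''\Big),\\
g''''-f'''-r^4g&=\varepsilon^2\Big(\frac dCg''+\frac Gb\beta\Big)
\end{aligned}
\label{ode}
\end{equation}
on $[0,\ell]$, with the nine boundary conditions
\begin{equation}
\begin{aligned}
y=0:\quad&f=f'=g=g'=0,\\
y=\ell:\quad&g=g''=0,\quad f''=-\varepsilon^2\frac{b^2}{aC}g',\\
&f'''=\varepsilon^2\Big(\frac Ga\beta-\frac{b^2}{aC}g''\Big),\\
&g'''-f''=\varepsilon^2\frac dCg'.
\end{aligned}
\label{nine}
\end{equation}
We also regard \eqref{ode} as a first-order system with constant real coefficients for $U=(f,\dots,f''',g,\dots,g''')$.

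Both results of this section come from the case $\varepsilon=0$. There, for $r\ne1$, the substitution $h=(1-r^4)g-f'''$ gives
\begin{equation}
f''''=f,\qquad h''''=r^4h.
\label{limit}
\end{equation}
An invertible linear recombination of the nine conditions, continuous in $r$, turns them into the seven conditions
\begin{equation}
\begin{gathered}
f(0)=f'(0)=f''(\ell)=0,\\
h(\ell)=h'''(\ell)=h''(\ell)+f'(\ell)=h'(0)=0
\end{gathered}
\label{seven}
\end{equation}
and the two conditions
\begin{equation}
f'''(\ell)=0,\qquad h(0)+f'''(0)=0.
\label{two}
\end{equation}

\subsection{Exceptional parameters}
At high frequency, the two conditions \eqref{two} can be met by adjusting $\omega$ and making a small change in $r$.

\Thm{3} \emph{Fix $L>0$. Let $A,\dots,G$ be positive continuous functions of $r$ on an open interval $\mathcal I\subset(0,1)$, with $aB/(AC)=r^4$ and $E\ne2F$. For a dense set of $r\in\mathcal I$ there is a hidden mode, and the closed loop is then not asymptotically stable for any gain.}

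\emph{In particular, if $E\ne2F$ and all parameters except $B$ are fixed, this happens for a dense set of $B$ in $(0,AC/(E+F))$.}

\Prf Fix $r_0\in\mathcal I$, and choose $\delta\in(0,\pi/2)$ with $\cos\delta>r_0^2$. For a large integer $n$ and $(\xi,\eta)$ in the rectangle
\[
Q=[\pi/2-\delta,\pi/2+\delta]\times[0,\pi/2],
\]
define $\ell$, $r$ and $\varepsilon$ by
\[
\ell=2\pi n+\xi,\quad r\ell=2\pi\lfloor r_0n\rfloor+\eta,\quad \varepsilon=L/\ell.
\]
Then $r\to r_0$ and $\varepsilon\to0$ as $n\to\infty$. All limits and estimates in this proof are uniform on $Q$.

With $\zeta=r(\ell-y)$, the real solutions of \eqref{limit} are
\begin{equation}
\begin{aligned}
f&=c_1\cos y+c_2\sin y+c_3e^{-y}+c_4e^{y-\ell},\\
h&=c_5\cos\zeta+c_6\sin\zeta+c_7e^{-\zeta}+c_8e^{\zeta-r\ell},
\end{aligned}
\label{basis}
\end{equation}
where $c\in\mathbb R^8$. The corresponding vector $U^0_c$ is a sum of exponential solutions, each of size $O(|c|)$ on $[0,\ell]$.

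At $\varepsilon=0$ the matrix of \eqref{ode} has the simple eigenvalues $\pm1,\pm i,\pm r,\pm ir$. Simple eigenvalues and normalized eigenvectors depend analytically on the matrix entries, so they change by $O(\varepsilon^2)$ when the right sides of \eqref{ode} are restored. Make this change in each exponential term of $U_c^0$, written as a function of $y$ or of $y-\ell$ as in \eqref{basis}, and take the real part. Since $\varepsilon^2\ell=\varepsilon L$, we obtain real solutions $U_c$ of \eqref{ode}, linear in $c$ and continuous in $(\xi,\eta)$, with
\begin{equation}
\max_{[0,\ell]}|U_c-U_c^0|=O(\varepsilon)|c|.
\label{close}
\end{equation}

Apply to \eqref{nine} the same recombination as at $\varepsilon=0$. Impose on $U_c$ the seven conditions corresponding to \eqref{seven}, together with $f'''(0)=2$. By \eqref{close}, the coefficients of these eight linear equations for $c$ converge to those of
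\begin{gather*}
c_1+c_3=0,\quad c_2-c_3=0,\quad -c_2-c_3=2,\\
c_4-c_1\cos\xi-c_2\sin\xi=0,\\
c_5+c_7=0,\quad r_0^3(c_6+c_7)=0,\\
r_0^2(c_7-c_5)-c_1\sin\xi+c_2\cos\xi+c_4=0,\\
r_0(c_5\sin\eta-c_6\cos\eta-c_8)=0.
\end{gather*}
At every point of $Q$, this system has the unique solution
\begin{gather*}
c_1=1,\quad c_2=c_3=-1,\quad c_4=\cos\xi-\sin\xi,\\
c_7=-c_5=-c_6=r_0^{-2}\sin\xi,\quad c_8=c_7(\cos\eta-\sin\eta).
\end{gather*}
So for large $n$ the exact equations also have a unique solution, which is continuous on $Q$ and converges uniformly to this one.

The two remaining boundary expressions, which correspond to \eqref{two}, now define a continuous map $Q\to\mathbb R^2$. By \eqref{basis} and \eqref{close}, it converges uniformly to
\[
\big(2\cos\xi,\ \ 2-2r_0^{-2}\sin\xi\sin\eta\big).
\]
The first component is positive on the side $\xi=\pi/2-\delta$ and negative on the opposite side. The second is positive on the side $\eta=0$ and negative on the opposite side. These signs persist for large $n$. The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map of a rectangle with this sign pattern has a zero.

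At that zero, $U_c$ satisfies \eqref{ode} and \eqref{nine}, and it is nonzero because $f'''(0)=2$. With $\omega$ determined by \eqref{scale}, it gives a hidden mode, and $r$ is arbitrarily close to $r_0$.\Done

For such a real mode $w$, the smooth motion $w(x)\cos\omega t$ solves the closed loop with $u\equiv0$ and constant positive energy. This disproves Theorem~5 of \cite{source} in its unrestricted form.

\subsection{Stability for almost all parameters}
Let
\[
\Phi(s)=\frac{\sinh s\,\sin s}{\cosh s+\cos s},\qquad s>0.
\]
Let $\Sigma$ consist of the number $1$ and all $r>0$ such that, for some $\ell>0$,
\begin{equation}
\cos\ell\cosh\ell=-1,\qquad r^2=\Phi(\ell)\Phi(r\ell).
\label{sigma}
\end{equation}
The identity
\[
1-\Phi(s)^2=\Big(\frac{1+\cos s\cosh s}{\cosh s+\cos s}\Big)^2
\]
gives $|\Phi|\le1$. The first equation of \eqref{sigma} has countably many roots. For each of them, the second is an analytic equation in $r$ that fails for $r>1$. Thus $\Sigma$ is a countable subset of $(0,1]$, and it does not depend on the beam.

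\Thm{4} \emph{Let $A,\dots,G>0$, with $E\ne2F$ and $r\notin\Sigma$. For all but countably many $L>0$, every closed-loop motion of finite energy tends to zero in $V$, for every $\kappa>0$. Consequently, this conclusion holds for Lebesgue almost every $(A,\dots,G,L)\in(0,\infty)^8$.}

\Prf First we show that, at $\varepsilon=0$, problem \eqref{ode}, \eqref{nine} has only the zero solution for every $\ell>0$. With $\zeta=r(\ell-y)$, the conditions $f(0)=f'(0)=0$ and $h(\ell)=h'''(\ell)=0$ give
\begin{align*}
f&=p_1(\cosh y-\cos y)+q_1(\sinh y-\sin y),\\
h&=p_2(\cosh\zeta-\cos\zeta)+q_2(\sinh\zeta+\sin\zeta).
\end{align*}
The other three conditions in \eqref{seven} give
\begin{gather*}
p_1=-q_1\frac{\sinh\ell+\sin\ell}{\cosh\ell+\cos\ell},\qquad p_2=\frac{q_1\Phi(\ell)}{r^2},\\
q_2=-p_2\frac{\sinh r\ell+\sin r\ell}{\cosh r\ell+\cos r\ell}.
\end{gather*}
It follows that
\begin{align*}
f'''(\ell)&=2q_1\frac{1+\cos\ell\cosh\ell}{\cosh\ell+\cos\ell},\\
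h(0)+f'''(0)&=2q_1\big(1-r^{-2}\Phi(\ell)\Phi(r\ell)\big).
\end{align*}
Since $r\notin\Sigma$, \eqref{two} forces $q_1=0$, and so $f=g=0$.

Next, rescale the beam to $[0,1]$. The numbers $\nu=L^4\omega^2$ of the free modes are the eigenvalues, relative to the form $M$ on $[0,1]$, of
\begin{align*}
K_L(w,w)=\int_0^1&\big[C|\alpha''|^2+DL^2|\alpha'|^2+E|v''+L\alpha'|^2\\
&+F|2L\alpha'-v''|^2+GL^2|v'-L\alpha|^2\big]dx.
\end{align*}
This Hermitian form is polynomial in $L$. For every real $L$, including $L=0$, it is coercive on the same space $W$, which is densely and compactly embedded in $\cL$. For such a family, the Rellich--Kato theorem \cite[Theorem~VII.3.9 and Remark~VII.4.22]{kato} provides eigenvalues $\nu_j(L)>0$ and an orthonormal basis of eigenvectors $w_j(L)$ of $\cL$, all analytic in $L\in\mathbb R$. The $w_j$ are analytic in $W$ as well, since $w_j=\nu_jK_L^{-1}Mw_j$ when the forms are regarded as maps into the antidual of $W$. Hence each $\tau w_j(L)$ is analytic.

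If a length $L>0$ has a hidden mode, one of the countably many analytic equations
\[
\tau w_j(L)=0,\qquad \nu_j(L)=\nu_k(L)\quad(j\ne k)
\]
holds. Conversely, either equation gives a hidden mode with eigenvalue $\nu_j(L)$, because $\tau$ has a nonzero kernel on any two-dimensional space.

Suppose that uncountably many lengths have hidden modes. Then one of these equations holds identically. So, for a fixed $j$, every $L>0$ has a hidden mode with eigenvalue $\nu_j(L)$. As $L\to0$, \eqref{scale} gives
\[
\ell=\big(A\nu_j(L)/a\big)^{1/4}\to\ell_0\in(0,\infty),\qquad \varepsilon=L/\ell\to0.
\]
Normalize these modes by $|U(0)|=1$, and take a sequence along which $U(0)$ converges. By continuous dependence for \eqref{ode}, the limit is a nonzero solution of \eqref{ode}, \eqref{nine} with $\varepsilon=0$ and $\ell=\ell_0$. This contradicts the first step. Theorem~2 now gives the first assertion.

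Finally, the parameter vectors that have a hidden mode with $1/n\le|\omega|\le n$ form a closed subset of $(0,\infty)^8$, by the same normalization applied to the unscaled equations. The exceptional set is therefore measurable. The conditions $E=2F$ and $r\in\Sigma$ define null sets of coefficients, so Fubini's theorem gives the second assertion.\Done

\section{Example}
The exceptional parameters occur within the constitutive formulas of \cite{source}. Let layer $j=1,2$ have density $\rho_j$, shear modulus $\mu_j$, cross-sectional area $S_j$ and second moment $I_j$. Suppose that the layers have the same ratio $I_j/S_j$ and the same material length scales $l_0>0$ and $l_1=l_2=l>0$. Then
\begin{gather*}
A=\sum\rho_jS_j,\qquad B=\sum\rho_jI_j,\\
C=\Big(2l_0^2+\frac45l^2\Big)\sum\mu_jI_j,\\
E=\frac{l^2}4\sum\mu_jS_j,\qquad F=\frac{8l^2}{15}\sum\mu_jS_j,
\end{gather*}
and $D$ and $G$ are positive and continuous in $l_0$. Hence $E\ne2F$ and
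\[
r^4=\frac{47\,l^2}{120\,l_0^2+48\,l^2}<1.
\]
Since $r$ is strictly decreasing in $l_0$, Theorem~3 applies. For every beam length, asymptotic stability fails for a dense set of $l_0\in(0,\infty)$. By Theorem~4, for each $l_0$ outside a countable set, it holds for all but countably many lengths.

The modes constructed in Theorem~3 have high frequency, so they do not conflict with the decay seen in the ten-node simulation of \cite{source}. The length scales used there are not listed, and no claim is made here about that particular beam.

\section{Conclusion}
In this paper the stability theorem for a strain gradient Timoshenko micro-cantilever with dissipative piezoelectric feedback was corrected and proved. An explicit compact inverse gave well-posedness, and one extremal argument identified the initial states that tend to zero for all positive parameters. Asymptotic stability was obtained for almost all parameters. The word ``almost'' cannot be removed, because parameters with an undamped mode are dense in the region $E\ne2F$, $(E+F)B<AC$.

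\end{document}
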